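\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\av}{\mathrm{av}}

\title{A Short Proof of the Error Bound for Off-Policy Evaluation\\ in MDPs with Rewards Missing Not at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When logged rewards are missing not at random, a policy can be evaluated by imputing them with a bridge function and running kernel fitted Q-evaluation. The main theorem of Wei, Qu and Miao (2026) bounds the error of this method by $K\tau_{\max}T^2n^{-\alpha/(2\alpha+1)}$, up to logarithms. Here $T$ is the horizon, and $K$, $\tau_{\max}$ and $\alpha$ measure concentrability, ill-posedness and eigenvalue decay. We give a short proof for the same estimator. It writes the error exactly as a weighted sum of residuals, with weights computed forward in time, so the fitted $Q$-functions never have to be bounded. One second-moment calculation in a Hilbert space replaces all the localized Rademacher analysis. The proof holds for every sample size and horizon, and it improves the factor $\tau_{\max}T^2$ to $T^{3/2}+\tau_{\max}T$.
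\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of one policy given trajectories logged under another. In clinical and commercial records some rewards are absent, and the chance that a reward is recorded may depend on its size. The rewards are then missing not at random (MNAR), and regression on the recorded ones is biased.

\citet{wei2026} remove this bias by treating the next state as a shadow variable. They fit a bridge function by the min-max method of \citet{dikkala2020}, impute the missing rewards, and apply fitted Q-evaluation (FQE) with kernel ridge regression. Their main result, Theorem~5.9, is a finite-sample bound on the error of the estimated policy value.

Their proof, the only one we know of, has three layers. The first is a localized Rademacher analysis of the min-max estimator. The second computes the critical radius of a product class from the spectrum of a tensor product. The third compares each fitted $Q$-function with an oracle regression and propagates the error backward. This last layer relies on an outside bound for the norms of the fitted functions. It also passes between empirical and population norms at each stage. Each passage costs a constant factor, so the recursion in their Appendix~G.3, iterated as written, gives a constant exponential in $T$.

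In this paper we prove the theorem by a shorter route, which avoids that loss.
\begin{enumerate}
\item \emph{An exact identity.} FQE is linear in its targets. Testing its normal equations against forward weights $w_t$ expresses the error as noise plus imputation error plus ridge bias. No fitted $Q$-function remains in the expression.
\item \emph{A bound on the weights.} The weight $w_{t-1}$ is fixed before the actions at stage $t$ are drawn. Beyond the concentrability factor, the growth of the weights is therefore a centered fluctuation, and the ridge penalty absorbs it.
\item \emph{A triangle inequality for the bridge.} The inner supremum of the min-max problem is a squared seminorm, so the bridge error can be bounded in a few lines.
\end{enumerate}
Besides the Hoeffding and Chernoff bounds, the only result we quote is Bousquet's inequality. It is used once, to turn a second moment into a tail bound. Appendix~\ref{app:related} credits the ideas taken from earlier work.

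\section{Preliminaries}

The data are $n\ge2$ independent trajectories of an episodic Markov decision process (MDP) with horizon $T$, each with law $P$. At stage $t$, the action $A_t$ is drawn from $\pi_t^b(\cdot\mid S_t)$ given the past. The process then produces a reward $R_t\in[-1,1]$, an indicator $O_t\in\{0,1\}$ and a state $S_{t+1}$, whose joint law given the past depends only on $(S_t,A_t)$. The reward is recorded only if $O_t=1$, and $O_0=0$. We abbreviate
\[
X_t=(S_t,A_t),\qquad W_t=(S_t,A_t,S_{t+1}),\qquad Z_t=(R_t,S_t,A_t).
\]

The target policy $\pi$ may use the previous indicator. For a function $f$ of a state and an action, put
\[
\Pi_tf=\sum_a\pi_t(a\mid S_t,O_{t-1})f(S_t,a).
\]
The $Q$-functions and the policy value are given by $Q_{T+1}^\pi=0$ and
\begin{equation}\label{eq:bellman}
Q_t^\pi(X_t)=\EE[R_t+\Pi_{t+1}Q_{t+1}^\pi\mid X_t],\qquad V(\pi)=\EE[\Pi_1Q_1^\pi].
\end{equation}
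In particular $|Q_t^\pi|\le T$.

\begin{assumption}[Concentrability]\label{ass:conc}
There are $\kappa_t\ge1$ with $\pi_t(a\mid s,o)\le\kappa_t\pi_t^b(a\mid s)$ for all $(s,o,a)$, and $\prod_{t\le T}\kappa_t\le K^2$.
\end{assumption}

Wei et al.\ require $\kappa_t\le1+c\,t^{-\beta}$ for some $c>0$ and $\beta>1$. This gives Assumption~\ref{ass:conc} with their constant $K=\exp(\frac c2\sum_{t\ge1}t^{-\beta})$.

\section{Identification}

Let $P_t^{\obs}=P(\cdot\mid O_t=1)$, and define $(\cT_tb)(Z_t)=\EE[b(W_t)\mid Z_t]$.

\begin{assumption}[Shadow variable and bridge]\label{ass:shadow}
For each $t$, we have $S_{t+1}\perp O_t\mid Z_t$ and $P(O_t=1)\ge p>0$, and there is a function $b_t^*$ with $\cT_tb_t^*=R_t$ almost surely.
\end{assumption}

The conditional independence has two consequences. First, $\cT_t$ is also the conditional expectation given $Z_t$ under $P_t^{\obs}$. Second, the imputed reward $\widetilde R_t=O_tR_t+(1-O_t)b_t^*(W_t)$ satisfies
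\begin{equation}\label{eq:unbiased}
\EE[\widetilde R_t-R_t\mid Z_t]=\EE[1-O_t\mid Z_t]\,(\cT_tb_t^*-R_t)=0.
\end{equation}
Wei et al.\ also impose relevance and completeness conditions to obtain a unique bridge. The error bound assumes that the bridge is realizable, so we have no further use for them.

\section{Estimation}

Let $\cB^{(t)}$, $\cG^{(t)}$ and $\cQ^{(t)}$ be separable reproducing kernel Hilbert spaces (RKHSs) of functions of $W_t$, $Z_t$ and $X_t$. A norm or inner product without a subscript is that of the relevant Hilbert space. The kernels are measurable and bounded by one, so $|f|\le\|f\|$ pointwise. We write $\EE_n$ for the average over all trajectories, with $\langle f,h\rangle_n=\EE_n[fh]$ and $\|f\|_n^2=\EE_n[f^2]$. The average over the $n_t$ trajectories with $O_t=1$ is $\EE_{n_t}^{\obs}$.

We study Algorithm~1 of \citet{wei2026} without modification. Its bridge estimate is
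\begin{equation}\label{eq:minimax}
\hat b_t=\operatorname*{arg\,min}_{b\in\cB^{(t)}}\ \sup_{g\in\cG^{(t)}}\Big\{\EE_{n_t}^{\obs}[(b-R_t)g]-\lambda\Big(\|g\|^2+\frac U{\delta_t^2}\EE_{n_t}^{\obs}[g^2]\Big)\Big\}+\lambda\mu\|b\|^2,
\end{equation}
where $U,\mu>0$ are constants and $\lambda,\delta_t>0$ may depend on $t$ and $n_t$. If $n_t=0$, we set $\hat b_t=0$ and $\delta_t=1$. Starting from $\widehat Q_{T+1}=0$, the algorithm computes, for $t=T,\dots,1$,
\begin{equation}\label{eq:fitq}
\widehat Q_t=\operatorname*{arg\,min}_{f\in\cQ^{(t)}}\ \big\|f-O_tR_t-(1-O_t)\hat b_t-\Pi_{t+1}\widehat Q_{t+1}\big\|_n^2+\lambda_{Q,t}\|f\|^2,
\end{equation}
with deterministic penalties $\lambda_{Q,t}>0$. It returns $\widehat V(\pi)=\EE_n[\Pi_1\widehat Q_1]$.

\section{Theoretical results}

\subsection{Preliminaries}

Fix $\zeta\in(0,1)$ and put $x=\log(10T/\zeta)$. We use the eigenvalue form of the critical inequality, which is also how Wei et al.\ compute their radii.

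\begin{definition}[Admissible radius]
Let $(\mu_j)$ be the eigenvalues of the kernel of an RKHS under a given law. A number $\delta>0$ is \emph{admissible} at sample size $m$ if
\[
\sum_j\min\{\mu_j,\delta^2\}\le m\delta^4\qquad\text{and}\qquad x\le m\delta^2.
\]
\end{definition}

Suppose $\mu_j\le Dj^{-2\alpha}$ with $\alpha>1/2$. Then the sum is at most $\int_0^\infty\min\{Ds^{-2\alpha},\delta^2\}\,ds$, a constant multiple of $\delta^{2-1/\alpha}$. Hence, for a constant $C=C(D,\alpha)$,
\begin{equation}\label{eq:radius}
\text{every }\ \delta\ge Cm^{-\frac{\alpha}{2\alpha+1}}+\sqrt{x/m}\ \text{ is admissible.}
\end{equation}

Constants hidden in $\lesssim$ and $\asymp$ may depend on $p$, on $L$ and $M$ below, and on the tuning and eigenvalue-decay constants. They do not depend on $n$, $T$, $\zeta$, $K$ or the $\tau_t$.

\subsection{Bridge function estimation error bound}

\begin{assumption}[Realizability]\label{ass:real}
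For some $M\ge1$ and all $t$, we have $b_t^*\in\cB^{(t)}$ with $\|b_t^*\|\le M$, and $Q_t^\pi\in\cQ^{(t)}$ with $\|Q_t^\pi\|\le MT$.
\end{assumption}

\begin{assumption}[Boundedness and ill-posedness of $\cT_t$]\label{ass:op}
There are $L>0$ and $\tau_t\ge1$ such that every $b\in\cB^{(t)}$ satisfies
\[
\cT_tb\in\cG^{(t)},\qquad\|\cT_tb\|\le L\|b\|,\qquad\|b\|_{L^2(P)}\le\tau_t\|\cT_tb\|_{L^2(P_t^{\obs})}.
\]
\end{assumption}

\begin{theorem}[Bridge estimation error bound]\label{thm:bridge}
Let Assumptions~\ref{ass:shadow}, \ref{ass:real} and~\ref{ass:op} hold, and fix $t$. Let $\delta_t$ be admissible for $\cG^{(t)}$ under $P_t^{\obs}$ at sample size $n_t$, and let $\lambda\asymp\delta_t^2/U$. Let $\delta_{B,t}$ be admissible for $\cB^{(t)}$ under $P$ at sample size $n$. With probability at least $1-4e^{-x}$,
\[
\|\cT_t(\hat b_t-b_t^*)\|_{L^2(P_t^{\obs})}\lesssim\min\{\delta_t,1\},\qquad
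\|\hat b_t-b_t^*\|_n\lesssim\tau_t\min\{\delta_t,1\}+\delta_{B,t}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:bridge}.

\subsection{Policy value estimation error bound}

\begin{theorem}[Policy value estimation error bound]\label{thm:value}
Let Assumption~\ref{ass:conc} hold, together with the conditions of Theorem~\ref{thm:bridge} for every $t$. Let $\delta_{Q,t}$ be admissible for $\cQ^{(t)}$ under $P$ at sample size $n$, and let $\lambda_{Q,t}\ge1800\,\delta_{Q,t}^2$.
\begin{enumerate}
\item[(a)] With probability at least $1-\zeta$,
\[
|\widehat V(\pi)-V(\pi)|\lesssim KT\Big(\sum_{t=1}^T\lambda_{Q,t}\Big)^{1/2}+K\sum_{t=1}^T\big(\tau_t\min\{\delta_t,1\}+\delta_{B,t}\big).
\]
\item[(b)] Suppose the eigenvalues of $\cQ^{(t)}$, $\cB^{(t)}$ and $\cG^{(t)}$ are $\lesssim j^{-2\alpha_Q}$, $j^{-2\alpha_B}$ and $j^{-2\alpha_G}$, where $\alpha_{\min}=\min\{\alpha_Q,\alpha_B,\alpha_G\}>1/2$. Take $\lambda_{Q,t}\asymp\delta_{Q,t}^2$, and take each radius, at its own sample size $m$, to be at most a constant times
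\[
r(m)=\sqrt x\;m^{-\frac{\alpha_{\min}}{2\alpha_{\min}+1}}\log(2m),
\]
as \eqref{eq:radius} allows. Put $\tau_{\max}=\max_t\tau_t$. With probability at least $1-\zeta$,
\[
|\widehat V(\pi)-V(\pi)|\lesssim K\big(T^{3/2}+\tau_{\max}T\big)\sqrt{\log(10T/\zeta)}\;n^{-\frac{\alpha_{\min}}{2\alpha_{\min}+1}}\log n.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:value}. Since $T^{3/2}+\tau_{\max}T\le2\tau_{\max}T^2$, part (b) gives Theorem~5.9 of \citet{wei2026}. Their statement leaves some conventions implicit, and Appendix~\ref{app:discussion} matches these with ours.

\section{Conclusion and Discussion}

To bound the error of proximal FQE, it is enough to bound the bridge error and the weights that the algorithm implicitly gives to the rewards. The resulting estimate separates two costs. Kernel FQE contributes the factor $T^{3/2}$. Imputation contributes $\tau_{\max}T$, so its price is only linear in the horizon. With the smallest radii in \eqref{eq:radius}, part (a) also removes the factor $\log n$. The argument relies on the linearity of ridge regression, and we make no claim for nonlinear classes such as neural networks.

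\appendix

\section{Related Work}\label{app:related}

\paragraph{FQE as a weighting method.}
The representation of linear FQE by weights is known; see \citet[Section~3.3]{duan2020} and \citet[Section~2.3]{wang2024}. Our weights are the forward recursive Riesz regression, whose equivalence with sequential balancing is treated by \citet{rutgers2026}. \citet{viviano2021} use sequentially built weights to split an error into imbalance and centered noise. Duan et al.\ and Wang et al.\ assume Bellman completeness, and they keep errors from compounding by requiring $n$ to be large relative to $T$. Wang et al.\ obtain $T^{3/2}$ in their leading term by adding variances across stages, as we do for the noise. The step we believe to be new is Lemma~\ref{lem:weights}, which bounds the weights for all $n$ and $T$.

\paragraph{Min-max estimation.}
Comparing the objective at $\hat b_t$ and $b_t^*$, and then testing with $\cT_t(\hat b_t-b_t^*)$, is the strategy of \citet{dikkala2020}. It was carried over to OPE by \citet{miao2022} and \citet{wei2026}. \citet{olivas2025} analyze the kernel estimator under source conditions. We keep this strategy and shorten it by using the Hilbert space structure.

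\paragraph{Concentration.}
Whitening by a regularized covariance operator is standard in kernel regression \citep{caponnetto2007,lin2017}, and Lemma~\ref{lem:product} is a variant of that technique. \citet{singh2019} apply operator methods to two-stage instrumental regression. The exponential-moment bound for nonnegative variables in Lemma~\ref{lem:weights} is the one used by \citet{maurer2003}.

\section{Discussion on the assumptions}\label{app:discussion}

This appendix compares our hypotheses with those of \citet{wei2026}. The proofs do not use it.

\paragraph{Constants and tuning.}
We read their uniform boundedness conditions as bounds on the kernels, since a nonzero linear space cannot itself be bounded. Their constants absorb $L$, $\mu$, $\|b_t^*\|$ and the norm of $Q_t^\pi/(T-t+1)$. They also replace $n_t$ by $n$, which hides a dependence on $p$. We have named these quantities.

Their radii have the form $\bar\delta+c_0\sqrt{\log(c_1T/\zeta)/m}$, where $c_0,c_1$ are unspecified constants and $\bar\delta$ is an upper bound on a critical radius, of order $m^{-\alpha/(2\alpha+1)}\log m$. For suitable constants such radii are admissible and $\lesssim r(m)$. The number $1800$ is absorbed in the same constants, so our tuning is their $\lambda_{Q,t}\asymp\delta_{Q,t}^2$. Their displayed objective penalizes the population norm of $g$, while their analysis uses the empirical norm, as in \eqref{eq:minimax}. Our proof covers both, since \eqref{eq:N} holds for both.

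\paragraph{The law in the definition of $\tau_t$.}
Wei et al.\ write $\|\cdot\|_2$ without distinguishing $P$ from $P_t^{\obs}$. Their bridge analysis controls the projected error under $P_t^{\obs}$, and their FQE analysis uses the bridge error under $P$. Assumption~\ref{ass:op} records exactly this usage. Jensen's inequality shows that the ratio of the two norms is at least $\sqrt p$, so taking $\tau_t\ge1$ costs only a constant. Eigenvalue decay for $\cG^{(t)}$ may be assumed under either law, because $P_t^{\obs}\le P/p$.

If the propensity $P(O_t=1\mid Z_t)$ is bounded away from zero, every choice of laws gives the same $\tau_t$ up to a constant. Without such a bound, using one law for both norms would make the theorem false.

\begin{example}
Take $T=1$, one action, $P(S_1=j)=2^{-j}$ for $j\ge1$, and an independent fair bit $S_2$. Given $S_1=j$, let $R_1=\sigma_j2^{-j}S_2$ with $\sigma_j=\pm1$, and record it with probability $\exp(-4^j)$. Give all three spaces the kernel $\mathbf 1\{z=z'\}$. The eigenvalues decay at least geometrically, and $L=M=1$. Since $W_1$ and $Z_1$ determine each other, relevance and completeness hold, and $\cT_1$ is an isometry under $P$ and under $P_1^{\obs}$.

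For $n\ge3$, let $J$ be the least integer with $4^J\ge\log n$. Flipping $\sigma_J$ changes the value by $4^{-J}\ge1/(4\log n)$. It changes the dataset with probability at most $n2^{-J}\exp(-4^J)\le1/2$. In one of the two models, any estimator therefore errs by at least $1/(8\log n)$ with probability at least $1/4$.
\end{example}

\section{Proof of Theorem~\ref{thm:bridge}}\label{app:bridge}

Drop the index $t$ from functions and radii, and put $d=\hat b-b^*$. We first show that, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bridgegoal}
\|d\|\lesssim1\qquad\text{and}\qquad\|\cT d\|_{L^2(P^{\obs})}\lesssim\delta.
\end{equation}
This is immediate if $n_t=0$. Otherwise, condition on the stage-$t$ indicators. The recorded sample is then i.i.d.\ from $P^{\obs}$, whose expectation we denote by $\EE^{\obs}$. Write $\|g\|_{2,\delta}^2=\EE^{\obs}[g^2]+\delta^2\|g\|^2$.

Apply Lemma~\ref{lem:product} to $\cG$, with trivial $\mathcal C$ and with $\psi=(\phi_{\cB}(W),R)/\sqrt2\in\cB\oplus\mathbb R$, where $\phi_{\cB}$ is the feature map of $\cB$. On the event of the lemma, the penalty on the critic satisfies
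\begin{equation}\label{eq:N}
N(g)^2:=\lambda\Big(\|g\|^2+\frac U{\delta^2}\EE_{n_t}^{\obs}[g^2]\Big)\asymp\|g\|_{2,\delta}^2 .
\end{equation}
Define the seminorm $|h|_*=\sup_{g\ne0}\EE_{n_t}^{\obs}[hg]/N(g)$. Optimizing over the scale of $g$ shows that the supremum in \eqref{eq:minimax} equals $\frac14|b-R|_*^2$.

Since $\EE^{\obs}[(b^*-R)g]=0$ for every $g$, the lemma gives $|b^*-R|_*\lesssim\delta$. As $\hat b$ is the minimizer,
\[
\tfrac14|\hat b-R|_*^2+\lambda\mu\|\hat b\|^2\le\tfrac14|b^*-R|_*^2+\lambda\mu M^2\lesssim\delta^2.
\]
The triangle inequality now gives $\|d\|\lesssim1$ and $|d|_*\lesssim\delta$. Take $g=\cT d$, so that $\EE^{\obs}[g^2]=\EE^{\obs}[dg]$ and $\|g\|\le L\|d\|$. On the same event,
\[
\|g\|_{2,\delta}^2=\EE^{\obs}[dg]+\delta^2\|g\|^2
\le|d|_*N(g)+(5\sqrt2+L)\,\delta\|d\|\,\|g\|_{2,\delta}\lesssim\delta\|g\|_{2,\delta}.
\]
This proves \eqref{eq:bridgegoal}. Since also $|\cT d|\le L\|d\|\lesssim1$, the first claim follows.

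Finally, apply \eqref{eq:equiv} to $\cB$ on the full sample. Outside a further event of probability $2e^{-x}$,
\[
\|d\|_n\le6\big(\|d\|_{L^2(P)}+\delta_B\|d\|\big)\lesssim\tau\min\{\delta,1\}+\delta_B,
\]
by Assumption~\ref{ass:op}. This is the second claim.\qed

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}

Write $\lambda_t=\lambda_{Q,t}$, and note that $x\le n\lambda_t$. Let $\cF_t^-$ be generated by the $n$ complete histories just before the actions at stage $t$ are drawn. Let $\cF_t$ also include those actions, and let $\cF_0$ be trivial. The trajectories are conditionally independent given any of these $\sigma$-fields.

\subsection{Error Decomposition}

Equip $\cQ^{(t)}$ with the inner product $[f,h]_t=\langle f,h\rangle_n+\lambda_t\langle f,h\rangle$. Set $w_0=1$, and use the Riesz representation theorem to define $w_t\in\cQ^{(t)}$ by
\begin{equation}\label{eq:weights}
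[w_t,f]_t=\langle w_{t-1},\Pi_tf\rangle_n\qquad\text{for all }f\in\cQ^{(t)}.
\end{equation}
In empirical averages $w_t$ is always evaluated at $X_t$. By construction, $w_t$ is $\cF_t$-measurable.

Put $\Delta_t=\widehat Q_t-Q_t^\pi$ and $d_t=\hat b_t-b_t^*$, and define the residuals
\[
\varepsilon_0=\Pi_1Q_1^\pi-V(\pi),\qquad\varepsilon_t=\widetilde R_t+\Pi_{t+1}Q_{t+1}^\pi-Q_t^\pi(X_t)\quad(1\le t\le T).
\]
The normal equation of \eqref{eq:fitq} says that, for all $f\in\cQ^{(t)}$,
\[
[f,\Delta_t]_t=\big\langle f,\ \varepsilon_t+(1-O_t)d_t+\Pi_{t+1}\Delta_{t+1}\big\rangle_n-\lambda_t\langle f,Q_t^\pi\rangle.
\]
For $f=w_t$, the left side is $\langle w_{t-1},\Pi_t\Delta_t\rangle_n$. The terms containing $\Delta$ therefore telescope when we sum over $t$. Since $\Delta_{T+1}=0$ and $\widehat V(\pi)-V(\pi)=\langle w_0,\varepsilon_0+\Pi_1\Delta_1\rangle_n$, we obtain
\begin{equation}\label{eq:identity}
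\widehat V(\pi)-V(\pi)=\underbrace{\sum_{t=0}^T\langle w_t,\varepsilon_t\rangle_n}_{(I)}+\underbrace{\sum_{t=1}^T\langle w_t,(1-O_t)d_t\rangle_n}_{(II)}-\underbrace{\sum_{t=1}^T\lambda_t\langle w_t,Q_t^\pi\rangle}_{(III)}.
\end{equation}

\subsection{Bound of the weights}

\begin{lemma}\label{lem:weights}
With probability at least $1-3Te^{-x}$,
\[
\max_{0\le t\le T}\|w_t\|_n^2\le3K^2\qquad\text{and}\qquad\sum_{t=1}^T\lambda_t\|w_t\|^2\le3K^2.
\]
\end{lemma}

\begin{proof}
Fix $t$. Averaging the empirical inner product over the stage-$t$ actions gives
\[
\langle f,h\rangle_{\av}:=\EE_n\Big[\sum_a\pi_t^b(a\mid S_t)f(S_t,a)h(S_t,a)\Big]=\EE\big[\langle f,h\rangle_n\mid\cF_t^-\big].
\]
Let $\ell(f)=\langle w_{t-1},\Pi_tf\rangle_n$ and $\Gamma_t=\kappa_t\|w_{t-1}\|_n^2$. Cauchy--Schwarz, Jensen's inequality and Assumption~\ref{ass:conc} give $\ell(f)^2\le\Gamma_t\|f\|_{\av}^2$. Define $u\in\cQ^{(t)}$ by the averaged form of \eqref{eq:weights},
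\[
\langle u,f\rangle_{\av}+\lambda_t\langle u,f\rangle=\ell(f)\qquad\text{for all }f\in\cQ^{(t)}.
\]
Then $u$ is $\cF_t^-$-measurable. Taking $f=u$ gives $\|u\|_{\av}^2\le\ell(u)$, and hence $\|u\|_{\av}^2\le\Gamma_t$. Put
\[
D_t=\Gamma_t^{-1}\Big(\|u\|_{\av}^2-\|u\|_n^2-\tfrac12\lambda_t\|u\|^2\Big).
\]
If $\Gamma_t=0$, then $u=w_t=0$ and we set $D_t=0$.

\emph{One stage.} The difference $v=w_t-u$ satisfies $[v,v]_t=\langle u,v\rangle_{\av}-\langle u,v\rangle_n$. Apply Lemma~\ref{lem:product} to $\cQ^{(t)}$ with $\psi=\phi$ and $\mathcal C=\sigma(S_t)$. With probability at least $1-2e^{-x}$, it gives $[v,v]_t\le30\,\delta_{Q,t}\|u\|\,[v,v]_t^{1/2}$, and so $[v,v]_t\le\frac12\lambda_t\|u\|^2$. Using $2\ell(u)\le\Gamma_t+\|u\|_{\av}^2$, we get
\begin{equation}\label{eq:onestep}
[w_t,w_t]_t=2\ell(u)-[u,u]_t+[v,v]_t\le\Gamma_t(1+D_t)\le\kappa_te^{D_t}\|w_{t-1}\|_n^2.
\end{equation}

\emph{The fluctuations.} For $\xi\ge0$ and $s>0$, the bound $e^{-y}\le1-y+y^2/2$ on $y\ge0$ implies $\log\EE e^{s(\EE\xi-\xi)}\le s^2\EE[\xi^2]/2$. Apply this to each trajectory, given $\cF_t^-$, with $\xi=u(X_t)^2\le\|u\|^2$ and $s=x/(n\Gamma_t)$. Since $\|u\|_{\av}^2\le\Gamma_t$ and $x\le n\lambda_t$,
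\[
\log\EE\big[e^{xD_t}\mid\cF_t^-\big]\le\frac{x^2\|u\|^2\|u\|_{\av}^2}{2n\Gamma_t^2}-\frac{x\lambda_t\|u\|^2}{2\Gamma_t}\le0.
\]
Thus $\EE e^{x(D_1+\dots+D_t)}\le1$. By Markov's inequality, $D_1+\dots+D_t\le1$ with probability at least $1-e^{-x}$.

\emph{All stages.} Work on the intersection of these events over $t$. Write $\|w_t\|_n^2=q_t[w_t,w_t]_t$ with $q_t\in[0,1]$. Iterating \eqref{eq:onestep} gives $[w_t,w_t]_t\le3K^2q_1\cdots q_{t-1}$, which proves the first bound. The second follows by summing
\[
\lambda_t\|w_t\|^2=(1-q_t)[w_t,w_t]_t\le3K^2(q_1\cdots q_{t-1}-q_1\cdots q_t).\qedhere
\]
\end{proof}

\subsection{Bound of $(I)$}

By \eqref{eq:bellman}, \eqref{eq:unbiased} and the Markov property, each residual $\varepsilon_t$ has mean zero given $\cF_t$. It is bounded in absolute value by $\sigma=M+2T$. Hoeffding's lemma, applied stage by stage, gives for every real $s$
\[
\EE\exp\Big(s\cdot(I)-\frac{s^2\sigma^2}{2n}\sum_{t=0}^T\|w_t\|_n^2\Big)\le1.
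\]
Take $s=\pm\sqrt{nx/T}/(\sigma K)$. By Markov's inequality, both exponents are at most $x$ with probability at least $1-2e^{-x}$. If the conclusion of Lemma~\ref{lem:weights} also holds, then
\[
|(I)|\le4\sigma K\sqrt{Tx/n}\lesssim KT\Big(\sum_{t=1}^T\lambda_t\Big)^{1/2}.
\]

\subsection{Bounds of $(II)$ and $(III)$}

On the events of Lemma~\ref{lem:weights} and Theorem~\ref{thm:bridge}, Cauchy--Schwarz gives
\begin{align*}
|(II)|&\le\sqrt3\,K\sum_{t=1}^T\|d_t\|_n\lesssim K\sum_{t=1}^T\big(\tau_t\min\{\delta_t,1\}+\delta_{B,t}\big),\\
|(III)|&\le MT\Big(\sum_{t=1}^T\lambda_t\|w_t\|^2\Big)^{1/2}\Big(\sum_{t=1}^T\lambda_t\Big)^{1/2}\le\sqrt3\,MKT\Big(\sum_{t=1}^T\lambda_t\Big)^{1/2}.
\end{align*}

\subsection{Policy value error bound}

The excluded events have total probability at most $(3T+2+4T)e^{-x}\le9Te^{-x}$. Substituting the three bounds in \eqref{eq:identity} proves (a).

For (b), it remains to check that $\min\{\delta_t,1\}\lesssim r(n)$. If $np<8x$, then $r(n)\ge\sqrt{x/n}\gtrsim1$. If $np\ge8x$, the Chernoff bound gives $P(n_t<np/2)\le e^{-np/8}\le e^{-x}$. Outside this event, $\delta_t\lesssim r(n_t)\lesssim r(n)$. With probability at least $1-10Te^{-x}=1-\zeta$, the error is therefore $\lesssim K(T^{3/2}+\tau_{\max}T)\,r(n)$.\qed

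\section{Auxiliary lemmas}

\begin{lemma}[\citealp{bousquet2002}, Theorem~2.3]\label{lem:bousquet}
Let $Y_1,\dots,Y_m$ be i.i.d. Let $\mathcal U$ be a countable class of measurable functions such that $\EE f(Y_1)=0$, $\EE f(Y_1)^2\le\sigma^2$ and $|f|\le b$ for all $f\in\mathcal U$. Put $Z=\sup_{f\in\mathcal U}\sum_if(Y_i)$. For every $x>0$, with probability at least $1-e^{-x}$,
\[
Z\le\EE Z+\sqrt{2x(m\sigma^2+2b\,\EE Z)}+bx/3.
\]
\end{lemma}

For the next lemma, consider $m$ i.i.d.\ observations with empirical average $\EE_m$. Let $\cH$ be a separable RKHS whose feature vector $\phi$ has norm at most one, so that $f\in\cH$ takes the value $\langle f,\phi\rangle$ at an observation. Let $\psi$ be any function of the observation with values in the unit ball of a separable Hilbert space $\cH'$. We likewise identify $h\in\cH'$ with the random variable $\langle h,\psi\rangle$. Let $\mathcal C$ be a $\sigma$-field on the space of one observation, and write
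\[
\|f\|_{2,\delta}^2=\EE[f^2]+\delta^2\|f\|^2,\qquad\|f\|_{m,\delta}^2=\EE_m[f^2]+\delta^2\|f\|^2.
\]

\begin{lemma}\label{lem:product}
Let $\delta$ be admissible for $\cH$ at sample size $m$. With probability at least $1-2e^{-x}$, all $f\in\cH$ and $h\in\cH'$ satisfy
\begin{gather}
\big|\EE_m\big[fh-\EE[fh\mid\mathcal C]\big]\big|\le5\delta\,\|h\|\,\|f\|_{2,\delta},\label{eq:product}\\
\tfrac16\|f\|_{2,\delta}\le\|f\|_{m,\delta}\le6\|f\|_{2,\delta}.\label{eq:equiv}
\end{gather}
\end{lemma}

\begin{proof}
The operator $\Sigma=\EE[\phi\otimes\phi]$ has the same nonzero eigenvalues $\mu_j$ as the kernel. Put $A=\Sigma+\delta^2I$ and $\tilde\phi=A^{-1/2}\phi$. Then
\[
\|\tilde\phi\|\le\frac1\delta,\qquad\EE[\tilde\phi\otimes\tilde\phi]\preceq I,\qquad\EE\|\tilde\phi\|^2=\sum_j\frac{\mu_j}{\mu_j+\delta^2}\le m\delta^2.
\]
In the Hilbert space of Hilbert--Schmidt operators from $\cH$ to $\cH'$, let
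\[
Y=\psi\otimes\tilde\phi-\EE[\psi\otimes\tilde\phi\mid\mathcal C].
\]
Then $\EE Y=0$ and $\|Y\|\le2/\delta$. Subtracting a conditional mean does not increase second moments. Hence $\EE\|Y\|^2\le m\delta^2$, and $\EE\langle\Theta,Y\rangle^2\le\EE\|\Theta\tilde\phi\|^2\le1$ whenever $\Theta$ has Hilbert--Schmidt norm at most one.

Let $Z=\|\sum_iY_i\|$. By independence, $\EE Z\le(m\,\EE\|Y\|^2)^{1/2}\le m\delta$. Apply Lemma~\ref{lem:bousquet} to the functions $\langle\Theta,\cdot\rangle$, with $\Theta$ in a countable dense subset of the unit ball. Since $x\le m\delta^2$, we get $Z\le(1+\sqrt{10}+\frac23)m\delta\le5m\delta$ with probability at least $1-e^{-x}$. The left side of \eqref{eq:product} equals $|\langle\EE_mY,h\otimes A^{1/2}f\rangle|$, and $\|A^{1/2}f\|=\|f\|_{2,\delta}$. So \eqref{eq:product} follows from Cauchy--Schwarz.

Now apply \eqref{eq:product} with $\psi=\phi$, trivial $\mathcal C$ and $h=f$, at the cost of another $e^{-x}$. Since $\delta\|f\|\le\|f\|_{m,\delta}$, it gives
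\[
\big|\|f\|_{m,\delta}^2-\|f\|_{2,\delta}^2\big|\le5\|f\|_{m,\delta}\|f\|_{2,\delta}.
\]
For $f\ne0$, the ratio $\rho$ of the two norms thus satisfies $|\rho-1/\rho|\le5$, which implies \eqref{eq:equiv}.
\end{proof}

\end{document}
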